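# Hyperspaces, probability measures and normal functors on Gromov hyperbolic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a rooted metric space. Consider the compact sets, and the compactly supported probability measures, that lie on spheres about the root. With the Hausdorff and $\infty$-Wasserstein metrics, they form spaces with exactly the same hyperbolicity constant at the root as $X$. For any normal functor with finite supports, with its $\ell^\infty$-metric, this constant grows by a factor of at most $5$, and asymptotic upper curvature bounds are preserved. The known theorems on $\mathbb R$-trees are the geodesic case of constant zero. For geodesic hyperbolic $X$ we also identify the boundaries at infinity.

**Keywords:** $\mathbb R$-tree, Gromov hyperbolic space, hyperspace, probability measure, normal functor.

## 1 Introduction

Hyperbolic metric spaces go back to Gromov [8]. The geodesic ones with hyperbolicity constant zero are the $\mathbb R$-trees. Lozinska, Savchenko and Zarichnyi [10] proved that the compact subsets of spheres of a rooted $\mathbb R$-tree form an $\mathbb R$-tree, which is complete if the original one is. Their Theorems 1 and 2 state the same for compactly supported probability measures. We obtain a quantitative version of these theorems for all rooted metric spaces and all normal functors with finite supports.

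The closest earlier result beyond trees is due to Foertsch and Schroeder [5, 6]. In a product of two hyperbolic spaces with the maximum metric, the pairs of points equidistant from the roots form a hyperbolic space. For proper geodesic factors its boundary is the product of the boundaries. In our terms, this covers the functor $X\mapsto X\times X$.

Let $(X,d,o)$ be a rooted metric space. Write
$$|x|=d(o,x),\qquad X_t=\{x: |x|=t\},\qquad (x|y)=\tfrac12\big(|x|+|y|-d(x,y)\big).$$

**Definition 1.** For $n\ge1$ put
$$\delta_n(X)=\sup\Big\{\min_{1\le i\le n}(x_{i-1}|x_i)-(x_0|x_n)\ :\ x_0,\dots,x_n\in X\Big\},\qquad \delta(X)=\delta_2(X).$$

The sequence $\delta_n(X)$ is nondecreasing, and $\delta_3(X)\le2\delta(X)$. The space is *hyperbolic* if $\delta(X)<\infty$. It satisfies the asymptotic upper curvature bound $AC_u(\kappa)$, $-\infty\le\kappa<0$, of Bonk and Foertsch [3] if $\delta_n(X)-(\ln n)/\sqrt{-\kappa}$ is bounded above.

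Theorem 1 shows that the two constructions of [10] preserve every $\delta_n$ exactly. Its proof rests on gluing couplings, which is impossible for a general functor $F$. Our main result, Theorem 2, shows that nevertheless
$$\delta_n(X)\le\delta_n(\tilde FX)\le\delta_n(X)+4\delta(X)$$
for every normal functor $F$ with finite supports. Here $\tilde FX$ consists of the elements of $FX$ supported on spheres. An example shows that the last term cannot be dropped. In Section 4 we compute the boundary of $\tilde FX$ for geodesic hyperbolic $X$. We also answer Question 1 of [10] negatively, under an interpretation stated there.

**Definition 2.** A metric space is *$k$-roughly geodesic* if any points $x,y$ are the end values of a map $\gamma$ on $[0,d(x,y)]$ such that $|s-t|\le d(\gamma(s),\gamma(t))\le|s-t|+k$.

The following standard observation leads from the numbers $\delta_n$ back to trees.

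**Lemma 1.** *Suppose that every $x\in X$ is joined to the root by a geodesic $s\mapsto x^s$, $0\le s\le|x|$, and that $\delta(X)<\infty$. Then $X$ is $2\delta_3(X)$-roughly geodesic. If $\delta(X)=0$, then $X$ is an $\mathbb R$-tree and*
$$d(x,y)=|x|+|y|-2\sup\{s\le\min(|x|,|y|): x^s=y^s\}.\tag{1}$$

*Proof.* Let $u=(x|y)$. All consecutive products in the chain $x^u,x,y,y^u$ equal $u$. Hence $d(x^u,y^u)\le2\delta_3(X)$. Let $\gamma$ descend from $x$ to $x^u$ and then ascend from $y^u$ to $y$. The two lengths add up to $d(x,y)$, so the required bounds follow from the triangle inequality.

If $\delta(X)=0$, then $\gamma$ is a geodesic and $x^u=y^u$. Conversely, $x^s=y^s$ implies $s\le u$. This gives (1). ∎

## 2 Hyperspaces and probability measures

Let $\exp X$ be the set of nonempty compact subsets of $X$, and $PX$ the set of Radon probability measures with compact support. For $A\in\exp X$ put $\operatorname{supp}A=A$.

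A *coupling* of two sets, or of two measures, is a compact set, or a measure, $c$ on $X\times X$ with the given projections. Let $\|c\|$ be the maximum of $d$ on $\operatorname{supp}c$. The infimum of $\|c\|$ over all couplings is the Hausdorff metric $d_H$ on $\exp X$, and the $\infty$-Wasserstein metric $W_\infty$ on $PX$.

Denote by $\widetilde{\exp}X$ and $\tilde PX$ the subspaces of elements supported in some $X_t$, $t\ge0$. Their roots are the elements with support $\{o\}$. An element supported in $X_t$ has norm $t$.

**Lemma 2.** *Elements with finite support are dense in each of $\exp X$, $PX$, $\widetilde{\exp}X$, $\tilde PX$. If $X$ is complete, so are these four spaces.*

*Proof.* For density, apply a Borel nearest-point map from the support onto a finite $r$-net in it.

Let $X$ be complete. Completeness of $\exp X$ is classical. Let $(\mu_i)$ be a Cauchy sequence in $PX$. Since $\operatorname{supp}\colon PX\to\exp X$ is nonexpanding, the supports converge, so they lie in one compact set. Thus a subsequence converges weakly to some $\mu\in PX$.

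Fix $r>0$. For large $i,j$ there is a coupling of $\mu_i,\mu_j$ supported in the closed set $\{d\le r\}$. A weak limit point, as $j$ runs through the subsequence, is a coupling of $\mu_i,\mu$ supported in the same set. So $W_\infty(\mu_i,\mu)\le r$.

Finally, the oscillation of $|\cdot|$ on the support depends continuously on the element. Hence $\widetilde{\exp}X$ and $\tilde PX$ are closed. ∎

**Theorem 1.** *For every rooted metric space $X$ and every $n$,*
$$\delta_n(\widetilde{\exp}X)=\delta_n(\tilde PX)=\delta_n(X).$$

*Proof.* Both spaces contain an isometric copy of $X$ with the same root, which gives the lower bounds.

Take $a_0,\dots,a_n$ in either space and $u<\min_i(a_{i-1}|a_i)$. The norm is constant on each support. Hence $a_{i-1},a_i$ have a coupling $c_i$ with $(x|y)\ge u$ on $\operatorname{supp}c_i$.

There is a set, or a measure, $c$ on $X^{n+1}$ whose consecutive two-fold projections are the $c_i$. For sets it is the fibre product, and for measures it is given by the gluing lemma [13, Chapter 1]. Every $(x_0,\dots,x_n)\in\operatorname{supp}c$ satisfies $(x_0|x_n)\ge u-\delta_n(X)$. The projection of $c$ to the first and last coordinates therefore shows that $(a_0|a_n)\ge u-\delta_n(X)$. ∎

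If $X$ is an $\mathbb R$-tree, the maps $\pi_s(x)=x^s$ are continuous, and the images of $a$ under $\pi_s$ form a geodesic from the root to $a$. By Lemmas 1 and 2, both spaces are then $\mathbb R$-trees, complete if $X$ is. Formula (1) shows that $W_\infty$ is the metric $\hat d$ of [10]. Thus we recover the theorems of [10].

Theorem 1 fails for the metrics $W_p$, $1\le p<\infty$, even when $X=\mathbb R$. The Dirac measures at $\pm1$ and their mean have norm $1$ and mutual distances $2,\ 2^{1-1/p},\ 2^{1-1/p}$. So $\delta>0$, and dilations give $\delta=\infty$.

## 3 Normal functors on hyperbolic spaces

**Definition 3.** A functor $F\colon\mathbf{Set}\to\mathbf{Set}$ is a *normal functor with finite supports* if:

1. $F$ preserves the empty set, singletons and injections, so that we may write $FA\subset FX$ for $A\subset X$;
2. for each $a\in FX$ there is a least set $\operatorname{supp}a\subset X$ with $a\in F(\operatorname{supp}a)$, and this set is finite;
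3. $\operatorname{supp}Ff(a)=f(\operatorname{supp}a)$ for every map $f$.

The finitely supported elements of any normal functor on compacta, in the sense of Shchepin [12], form such a functor. Examples are the functors $\exp_\omega$ and $P_\omega$ of finite sets and finitely supported measures, their subfunctors $\exp_m$ and $P_m$ (supports of at most $m$ points), and symmetric powers. From now on $F$ is as in Definition 3, and
$$\tilde FX=\{a\in FX:\operatorname{supp}a\subset X_t\text{ for some }t\ge0\}.$$

A *coupling* of $a\in FA$ and $b\in FB$ is an element of $F(A\times B)$ projecting to $a$ and $b$. A *link* from $a\in FX$ to $b\in FX$ is a sequence $a=e_0,e_1,\dots,e_k=b$, $k\ge1$, together with couplings $c_i$ of $e_{i-1},e_i$. The intermediate supports $V_i=\operatorname{supp}e_i$ are abstract finite sets and need not lie in $X$.

The graph of the link has vertex set $V_0\sqcup\dots\sqcup V_k$, and its $i$-th *layer* of edges is $\operatorname{supp}c_i$. By condition 3, every vertex and every edge lies on a *monotone path*, that is, a path from $V_0$ to $V_k$ with one edge in each layer. A *crossing* is a walk with at least one edge whose ends both lie in $V_0\sqcup V_k$, possibly on the same side. Its ends are points of $X$.

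A *weighting* gives all edges of the $i$-th layer one weight $w_i>0$. Its *total* is $\sum w_i$. It is *admissible* if every crossing with ends $x,y$ has weight at least $d(x,y)$.

**Definition 4.** Let $d_F(a,b)$ be the infimum of the totals of admissible weightings of links from $a$ to $b$.

This is an intrinsic description of the $\ell^\infty$-metric that Banakh, Brydun, Karchevska and Zarichnyi [2] define by means of injective envelopes. We use only Definition 4. Note that $d_F(a,b)$ depends only on the distances within $\operatorname{supp}a\cup\operatorname{supp}b$.

Two simple facts will be used repeatedly.

**(A)** A crossing of a concatenation of links splits, at its visits to the end sets of these links, into crossings of the individual links.

**(B)** Adding $\alpha\ge0$ to $w_1$ and $\beta\ge0$ to $w_k$ increases the weight of a crossing by at least $\alpha$ for each end in $V_0$, plus $\beta$ for each end in $V_k$.

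**Lemma 3.** *The function $d_F$ is a metric on $FX$, and $d_H(\operatorname{supp}a,\operatorname{supp}b)\le d_F(a,b)$. Moreover, $d_F(a,b)\le\|c\|$ for every coupling $c$ of $a,b$.*

*Proof.* Any two elements are linked through a singleton, so $d_F<\infty$. Symmetry is clear, and (A) gives the triangle inequality. Monotone paths give the lower bound. The one-layer link $c$ gives the upper bound, and in particular $d_F(a,a)=0$.

Suppose an admissible total is less than every nonzero distance in $\operatorname{supp}a\cup\operatorname{supp}b$. Then both ends of a monotone path are the same point of $X$. Two monotone paths through a vertex $v$ can be spliced at $v$, so this point $\varphi(v)$ depends only on $v$. The map $\varphi$ takes equal values at the ends of every edge. Hence $F\varphi(e_{i-1})=F\varphi(e_i)$ for all $i$, and $a=b$. ∎

Thus $X$ embeds isometrically in $\tilde FX$, and we take the image of $o$ as the root. Elements supported in $X_t$ have norm $t$. The coupling $F(f,g)(a)$ shows that
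$$d_F(Ff(a),Fg(a))\le\max_{x\in\operatorname{supp}a}d(f(x),g(x)).\tag{2}$$

For $\exp_\omega$ and $P_\omega$, the couplings of a link glue to one coupling supported on the ends of monotone paths. So $d_F$ equals $d_H$ and $W_\infty$, respectively. Gluing is tied to the preservation of weak pullbacks (see [1]), and it fails already for $\exp_3$.

In place of gluing we keep the link and change its weights. We need Frink's inequality [7], whose proof we recall.

**Lemma 4.** *Let $\rho\colon X\times X\to(0,\infty)$ satisfy $\rho(x,z)\le2\max\{\rho(x,y),\rho(y,z)\}$. For a chain $z_0,\dots,z_m$ with $m\ge2$, put $\rho_i=\rho(z_{i-1},z_i)$. Then*
$$\rho(z_0,z_m)\le4s,\qquad\text{where } s=\tfrac12\rho_1+\rho_2+\dots+\rho_{m-1}+\tfrac12\rho_m .$$

*Proof.* Represent the steps by consecutive intervals of lengths $\rho_i$. Their midpoints span a segment of length $s$. Bisecting this segment divides the steps into two nonempty groups. The value of $\rho$ on the ends of either group is at most $2s$. This is clear for a single step and follows by induction otherwise. Hence $\rho(z_0,z_m)\le4s$. ∎

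The next lemma is the main step. Its exponential density is borrowed from the uniformization of hyperbolic spaces [4]. Here the density must depend only on the position along the link, because all edges of a layer carry the same weight.

**Lemma 5.** *Let $a,b\in\tilde FX$, $u<(a|b)$ and $\varepsilon>0$. Put $\rho(x,y)=e^{\varepsilon(u-(x|y))}$. There is a link from $a$ to $b$ with a weighting of total $4$ that has the following property. The ends of any crossing of weight $W$ are joined by a chain $z_0,\dots,z_m$ in $X$, $m\ge1$, such that*
$$\rho(z_{i-1},z_i)\le2\ \text{ for all } i,\qquad\sum_i\rho(z_{i-1},z_i)\le W.\tag{3}$$

*Proof.* Put $L=|a|+|b|-2u$. Since $L>d_F(a,b)$, some link has an admissible weighting $w$ of total exactly $L$. Regard its graph as a metric graph $\Gamma$ with edge lengths $w_i$. Below, *length* refers to $\Gamma$.

Let $\sigma\colon\Gamma\to[0,L]$ send $V_i$ to $\sigma_i=w_1+\dots+w_i$ and be isometric on edges. Put $\sigma_*=|a|-u\in(0,L)$ and $h=|\sigma-\sigma_*|$. The function $h$ is $1$-Lipschitz. It equals $|a|-u$ on $V_0$ and $|b|-u$ on $V_k$.

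From each point $v\in\Gamma$ follow a monotone path to $V_0$ if $\sigma(v)\le\sigma_*$, and to $V_k$ otherwise. Call its endpoint $z(v)$. The length travelled is $|z(v)|-u-h(v)$, and $z(v)=v$ on $V_0\sqcup V_k$. If $v,v'$ are joined by a path of length $r$, admissibility gives
$$d(z(v),z(v'))\le|z(v)|+|z(v')|-2u-h(v)-h(v')+r.$$
Equivalently,
$$\rho(z(v),z(v'))\le e^{\varepsilon(r-h(v)-h(v'))/2}.\tag{4}$$

Give the $i$-th layer the new weight
$$\int_{\sigma_{i-1}}^{\sigma_i}2\varepsilon e^{-\varepsilon|\tau-\sigma_*|}\,d\tau .$$
Then add $2e^{-\varepsilon(|a|-u)}$ to the first weight and $2e^{-\varepsilon(|b|-u)}$ to the last. The total is exactly $4$. By (B), the new weight of a crossing $\omega$ with ends $x,y$ satisfies
$$W\ge\int_\omega2\varepsilon e^{-\varepsilon h}+2e^{-\varepsilon h(x)}+2e^{-\varepsilon h(y)},\tag{5}$$
where the integral is with respect to length.

Reversing $\omega$ if necessary, assume $h(y)\ge h(x)$. Starting at $x$, cut $\omega$ into pieces of length $\ell=(2\ln2)/\varepsilon$ and one last piece of length $r\in(0,\ell]$. Our chain consists of the images under $z$ of the endpoints of the pieces. By (4), each of its steps has $\rho\le2$.

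For a piece of length $\ell$ with ends $v,v'$, inequality (4) gives
$$\rho(z(v),z(v'))\le2e^{-\varepsilon(h(v)+h(v'))/2}\le e^{-\varepsilon h(v)}+e^{-\varepsilon h(v')}.$$
The half of the piece adjacent to $v$ contributes to the integral in (5) at least
$$\int_0^{\ell/2}2\varepsilon e^{-\varepsilon(h(v)+\tau)}\,d\tau=e^{-\varepsilon h(v)},$$
and similarly for $v'$. So the value of $\rho$ on this step is at most the integral over the piece.

For the last piece, from $v$ to $y$, we have $h(v)\ge h(y)-r$. By (4),
$$\rho(z(v),y)\le e^{\varepsilon(r-h(y))}\le4e^{-\varepsilon h(y)}\le2e^{-\varepsilon h(x)}+2e^{-\varepsilon h(y)}.$$
Summing over the pieces and using (5), we obtain (3). ∎

**Theorem 2.** *For every normal functor $F$ with finite supports, every rooted metric space $X$ and every $n$,*
$$\delta_n(X)\le\delta_n(\tilde FX)\le\delta_n(X)+4\delta(X).$$
*In particular, $\delta(\tilde FX)\le5\delta(X)$.*

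*Proof.* The first inequality holds because $X\subset\tilde FX$. For the second we may assume $\delta(X)<\infty$. Fix $\delta>\delta(X)$ and put $\varepsilon=(\ln2)/\delta$. Take $a_0,\dots,a_n\in\tilde FX$ and $u<\min_j(a_{j-1}|a_j)$. The function $\rho$ of Lemma 5 then satisfies the hypothesis of Lemma 4.

Concatenate the $n$ weighted links that Lemma 5 provides for the pairs $a_{j-1},a_j$. The total is $4n$. Consider a crossing of weight $W$ with ends $x,y$. By (A), some chain from $x$ to $y$ satisfies (3).

Represent the steps of this chain by consecutive intervals of lengths $\rho(z_{i-1},z_i)$ in $[0,W]$. Divide $[0,W)$ into $n$ equal half-open parts, and group the steps according to the part containing their midpoints. On the ends of a group with one step, $\rho\le2$. On the ends of a larger group, $\rho\le4W/n$ by Lemma 4. There are at most $n$ nonempty groups, so
$$(x|y)\ge u-\delta_n(X)-\varepsilon^{-1}\ln\max\{2,\,4W/n\}.$$

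Concavity of the logarithm and the inequality $\ln2<\ln16-1$ give
$$\ln\max\{2,\,4W/n\}\le\ln16-1+\frac W{4n}.$$
Put $C=-u+\delta_n(X)+(\ln16-1)/\varepsilon$. We have shown that every crossing satisfies
$$d(x,y)\le(|x|+C)+(|y|+C)+\frac W{2n\varepsilon}.\tag{6}$$

Now multiply all weights by $1/(2n\varepsilon)$. Then add $|a_0|+C$ to the first weight and $|a_n|+C$ to the last. These two numbers are positive, since $u<\min(|a_0|,|a_n|)$. By (B) and (6), the resulting weighting is admissible. Therefore
$$d_F(a_0,a_n)\le|a_0|+|a_n|+2C+\frac2\varepsilon=|a_0|+|a_n|-2\big(u-\delta_n(X)-4\delta\big).$$
That is, $(a_0|a_n)\ge u-\delta_n(X)-4\delta$. Let $u\to\min_j(a_{j-1}|a_j)$ and $\delta\to\delta(X)$. ∎

**Corollary 1.** *The space $\tilde FX$ is hyperbolic if and only if $X$ is. For each $\kappa\in[-\infty,0)$, it satisfies $AC_u(\kappa)$ if and only if $X$ does. If $X$ is geodesic and hyperbolic, then $\tilde FX$ is $12\delta(X)$-roughly geodesic. If $X$ is an $\mathbb R$-tree, so is $\tilde FX$.*

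*Proof.* The first two statements are immediate. For the others, fix a geodesic from $o$ to each $x$, and put $\pi_s(x)=x^s$. By (2), the elements $a^s=F\pi_s(a)$ form a geodesic from the root to $a$. Apply Lemma 1, noting that $\delta_3(\tilde FX)\le6\delta(X)$. ∎

For trees we can also allow compact supports. (Ultrametrizations of normal functors were considered in [11].) Given a normal functor $G$ on compacta, let $\tilde GX$ be the union of the sets $GK$ over all compact subsets $K$ of spheres. Recall that $G$ preserves inverse limits.

**Corollary 2.** *Let $X$ be a rooted $\mathbb R$-tree and $G$ a normal functor on compacta. Then formula (1), with $a^s=G\pi_s(a)$, makes $\tilde GX$ an $\mathbb R$-tree. It is complete if $X$ is.*

*Proof.* Let $F$ be the finitely supported part of $G$. The completion $T$ of $\tilde FX$ is an $\mathbb R$-tree. For $s<t$ the map $\pi_s$ is locally constant on $X_t$. Hence a compact set $K\subset X_t$, $t>0$, is the inverse limit of the finite sets $\pi_s(K)$, $s<t$. Thus $a\in GK$ is determined by the geodesic $(a^s)_{s<t}$ in $\tilde FX$. Sending $a$ to the endpoint of this geodesic identifies $\tilde GX$ with a subtree of $T$, whose metric is (1).

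Let $X$ be complete and let $p\in T$ have norm $t>0$. For $s<t$ we have $p^s\in\tilde FX$, because $p^s=q^s$ for all $q\in\tilde FX$ close to $p$. The finite sets $\operatorname{supp}p^s$ form an inverse system. Each thread converges in $X$ as $s\to t$, and this identifies the inverse limit with a compact set $K\subset X_t$. There is $a\in GK$ with $a^s=p^s$ for all $s<t$. So $\tilde GX=T$. ∎

**Example.** The equality of Theorem 1 fails for $F=\exp_3$. Let $X$ consist of $o$ and points $x_1,\dots,x_4,y_1,y_2,y_3$ of norm $100$, with the following distances.

| Pairs | Distance |
|---|---|
| $x_2x_3$ | 98 |
| $x_1x_2,\ x_3x_4,\ y_1y_2,\ y_2y_3$ | 100 |
| $x_1x_3,\ x_2x_4,\ y_1y_3$ | 102 |
| $x_1x_4$ | 104 |
| all $x_iy_j$ | 200 |

In each triangle in $X_{100}$ the two longest sides differ by at most $2$, and this value occurs. So $\delta(X)=1$. Put
$$a=\{x_1,x_4,y_2\},\qquad b=\{x_2,x_3,y_2\},\qquad c=\{x_2,y_1,y_3\}.$$
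By (2), $d_F(a,b)\le100$. Link $b$ to $c$ through a two-point set, sending the $x$'s to one point and the $y$'s to the other. The weights $49,51$ are admissible, so $d_F(b,c)\le100$.

Take an admissibly weighted link from $a$ to $c$ of total less than $200$. No monotone path joins an $x$ to a $y$. So the graph splits into an $x$-part and a $y$-part, each meeting every $V_i$. Let $i$ be the first index for which the $x$-part of $V_i$ is a single vertex. The $i$-th layer has at most three edges, and at least two of them lie in the $x$-part. Hence the $y$-part of $V_i$ is also a single vertex.

Crossings through these two vertices give
$$2(w_1+\dots+w_i)\ge104,\qquad 2(w_{i+1}+\dots+w_k)\ge102.$$
Thus $d_F(a,c)\ge103$, and $\delta(\tilde FX)\ge3/2$.

## 4 Boundaries and isometries at infinity

The boundary $\partial X$ of a hyperbolic space consists of the sequences with $(x_i|x_j)\to\infty$, two sequences being identified if $(x_i|y_i)\to\infty$. The Gromov product of boundary points is the infimum of $\liminf(x_i|y_i)$ over their representatives.

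Fix $\varepsilon>0$ with $\varepsilon\delta(X)\le\ln2$. For $x\ne y$ let $\theta(x,y)$ be the infimum of $\sum e^{-\varepsilon(z_{i-1}|z_i)}$ over chains from $x$ to $y$, and let $\theta(x,x)=0$. By Lemma 4,
$$\theta(x,y)\le e^{-\varepsilon(x|y)}\le4\theta(x,y)\qquad(x\ne y).$$
Hence $\theta$ is a metric. Its completion is $X\cup\partial X$, in which the points of $X$ are isolated. On $\partial X$ it is the usual visual metric.

**Theorem 3.** *Let $X$ be geodesic and hyperbolic, let $\varepsilon$ and $\theta$ be as above, and let $F$ be a normal functor with finite supports. Then $\partial\tilde FX$ is canonically identified with the completion of $(F(\partial X),\theta_F)$, and on it*
$$\tfrac14\theta_F(\xi,\zeta)\le e^{-\varepsilon(\xi|\zeta)}\le4\theta_F(\xi,\zeta).$$
*In particular, $\partial\,\widetilde{\exp}X=\exp\partial X$ and $\partial\tilde PX=P(\partial X)$, with visual metrics $d_H$ and $W_\infty$.*

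*Proof.* We first show that, for $a,b\in\tilde FX$,
$$\tfrac14\theta_F(a,b)\le e^{-\varepsilon(a|b)}\le\max\{4\theta_F(a,b),\ e^{1-\varepsilon|a|},\ e^{1-\varepsilon|b|}\}.\tag{7}$$
The weighting of Lemma 5, multiplied by $e^{-\varepsilon u}$, is admissible for $\theta$. Letting $u\to(a|b)$ gives the left inequality.

For the right one, let $R$ exceed the maximum. Take a $\theta$-admissible weighting of total less than $R/4$, and put $C=(\ln R-1)/\varepsilon$. A crossing of weight $W$ with ends $x\ne y$ satisfies
$$d(x,y)\le|x|+|y|+\frac2\varepsilon\ln(4W)\le(|x|+C)+(|y|+C)+\frac{8W}{\varepsilon R}.$$
Multiply the weights by $8/(\varepsilon R)$, and add the positive numbers $|a|+C$ and $|b|+C$ at the two ends. By (B), the result is admissible for $d$. Its total is at most $|a|+|b|+(2/\varepsilon)\ln R$. Thus $e^{-\varepsilon(a|b)}\le R$, which proves (7).

By (7), a sequence $(a_i)$ represents a boundary point exactly when it is $\theta_F$-Cauchy and $|a_i|\to\infty$. Two such sequences are equivalent exactly when $\theta_F(a_i,b_i)\to0$. So $\partial\tilde FX$ is the set $B$ of limits of these sequences in the completion of $F(X\cup\partial X)$. A diagonal argument shows that $B$ is closed.

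Given $\xi\in\partial X$ and $t>0$, choose $x\in X$ with $|x|\ge t$ and $\theta(x,\xi)\le e^{-\varepsilon t}$. Then $\theta(x^t,\xi)\le2e^{-\varepsilon t}$. By (2), each element of $F(\partial X)$ is within $2e^{-\varepsilon t}$ of an element of $\tilde FX$ of norm $t$. Hence $F(\partial X)\subset B$.

Conversely, let $(a_i)$ represent a point of $B$. By Lemma 3, the supports converge in the Hausdorff metric of $\theta$ to a compact set $K$. Points of $X$ are isolated and $|a_i|\to\infty$, so $K\subset\partial X$. Move each point of $\operatorname{supp}a_i$ to a nearest point of $K$. By (2), the distance from $a_i$ to $F(\partial X)$ tends to zero.

Thus $B$ is the closure of $F(\partial X)$. The inequalities follow from (7) in the limit. The last statement follows from Lemma 2, since a dense subspace has the same boundary as the whole space. ∎

Question 1 of [10] asks for counterparts of $\exp$ and $P$ in the category of geodesically complete rooted $\mathbb R$-trees and classes of isometries at infinity. By Hughes [9], passing to end spaces is an equivalence of this category with the category of bounded complete ultrametric spaces and local similarity equivalences.

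The word "counterpart" is not defined in [10]. In view of Theorem 3, we take it to mean a functor that sends an end space $Z$ to $\exp Z$, or to $PZ$, and a morphism $g$ to the induced map $g_*$. We allow any metric on $\exp Z$ or $PZ$ for which $j(x,y)$ depends continuously on $x,y\in Z$. Here $j(x,y)$ is the set $\{x,y\}$, or the mean of the Dirac measures at $x$ and $y$.

**Proposition 1.** *Neither $\exp$ nor $P$ has a counterpart in this sense.*

*Proof.* Let $Z=\{0,1\}^{\mathbb N}$ be the end space of the binary tree. Consider the local similarity equivalence, familiar from Thompson's groups, given by
$$g(0\omega)=00\omega,\qquad g(10\omega)=01\omega,\qquad g(11\omega)=1\omega.$$
It fixes $p=000\ldots$ and $q=111\ldots$, so $g_*$ fixes $a=j(p,q)$. Suppose that $g_*$ is a similarity with ratio $\lambda$ near $a$.

Take $x\ne p$ beginning with $0$. The points $j(g^nx,q)$ differ from $a$, converge to $a$, and form a forward orbit of $g_*$. Hence $\lambda<1$.

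Take $y\ne q$ beginning with $1$. The points $j(p,g^{-n}y)$ differ from $a$, converge to $a$, and form a backward orbit of $g_*$. Hence $\lambda>1$, a contradiction. ∎

## 5 Open problems

Let $C_0$ be the least constant such that $\delta(\tilde FX)\le C_0\,\delta(X)$ for all $X$ and all normal functors $F$ with finite supports. Theorem 2 and the Example give $3/2\le C_0\le5$.

**Question 1.** What is the value of $C_0$?

Corollary 2 treats compact supports for all normal functors, but only on trees. Lemma 2 treats all spaces, but only two functors.

**Question 2.** Let $G$ be a normal functor on compacta with finitely supported part $F$. For which $G$ can the completion of $\tilde FX$ be naturally identified with $\tilde GX$ for every complete hyperbolic space $X$?
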